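# Exact Wasserstein asymptotics for convolutional neural networks with correlated weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alesma (2026) bounded the quadratic Wasserstein distance between a random convolutional network with correlated weights and its Gaussian process by a multiple of $\sqrt{m/n}$, where $m$ is the number of output channels and $n$ is the smallest hidden width. We compute this distance asymptotically. Its square equals an explicit expression up to an error of order $n^{-1/5}\min\{m^2/n^2,m/n\}$, uniformly over all widths. For comparable hidden widths, either the network is exactly Gaussian or our formula is an asymptotic equivalent, however $m$ varies with $n$. The activation need only be continuous with linear growth, and the kernels may be degenerate.

**Key Words:** Random convolutional neural network, Gaussian approximation, Wasserstein distance, Bures distance, exact asymptotics.

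## Introduction

A neural network with random parameters is close to a Gaussian process when its hidden layers are wide. This was found by Neal (1996) for one hidden layer. It also holds for convolutional neural networks (CNN) with many channels, whether the weights are independent Gaussians (Novak et al., 2019), correlated within a patch (Garriga-Alonso and van der Wilk, 2021) or non-Gaussian (Bassetti and De Palma, 2026).

Basteri and Trevisan (2024) quantified the approximation for fully connected networks, and Alesma (2026, Theorem 2.1) did so for CNNs with correlated weights. For a Lipschitz activation and nonzero bias-free kernels, the latter theorem gives

$$\mathcal W_2\big(Z^{(L)},\mathcal G^{(L)}\big)\le \mathrm{const}\cdot\sqrt{m/n}\tag{1}$$

with an explicit constant. Here $Z^{(L)}$ is the output on finitely many inputs, $\mathcal G^{(L)}$ is its Gaussian limit, $m$ is the output width and $n$ is the smallest hidden width. Agazzi, Mosig García, and Trevisan (2026) reached the same order for tensor programs and every $\mathcal W_p$.

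More is known when $m$ is fixed and the limiting covariances are non-degenerate. The order is then $1/n$ (Trevisan, 2023; Favaro et al., 2025; Celli and Peccati, 2025), and fully connected networks have Edgeworth expansions in total variation (Celli, 2026; Nica and Ortmann, 2026). For sums of independent real variables, Rio (2011) found the leading constant of the Wasserstein distance. To our knowledge, no such formula has been published for deep networks on several inputs, nor any formula that is uniform in $m$.

In this paper we replace (1) by such a formula. As an illustration, for a fully connected ReLU network with $L$ layers, hidden width $n$, no biases, one input and limiting variance $K$, it reads

$$\mathcal W_2^2\sim\frac K2\Big(\sqrt{1+\tfrac{mv}2}-1\Big)^2+\frac{Kmv^2}{16},\qquad v=\frac{5(L-1)}n,$$

as $n\to\infty$, uniformly in $m\ge1$. The general result allows any finite input set and any patch covariance, including mean pooling, for which the hypothesis of (1) was left unverified. Along the way we obtain a non-asymptotic bound in every $\mathcal W_p$ whose order, for $m\le n$, is the square of (1).

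Section 1 sets up the model and collects the results we cite. Section 2 states and proves the main theorem.

## 1 Notation and preliminaries

### 1.1 Norms and constants

We write $[\![k]\!]=\{1,\dots,k\}$. For a tuple $\boldsymbol F$, the corresponding grid is $[\![\boldsymbol F]\!]$ and its size is $|\boldsymbol F|$. The norm $\|\cdot\|$ is Euclidean on vectors, matrices and tensors. The space of symmetric $r\times r$ matrices is $\mathbb S_r$, and $\lambda_+$ denotes the smallest positive eigenvalue. The letter $\xi$ always denotes a standard Gaussian vector or matrix.

Constants $c$ are absolute and constants $c_p$ depend only on $p$. Both may change from line to line. Constants in $O(\cdot)$ may depend on all the data except the widths $C^{(1)},\dots,C^{(L)}$.

Let $p\ge2$. For a centred Gaussian vector $G$ and i.i.d. centred vectors $X_j$, in any dimension,

$$\|G\|_{L^p}\le c_p\|G\|_{L^2},\qquad \Big\|\sum_{j=1}^NX_j\Big\|_{L^p}\le c_p\sqrt N\,\|X_1\|_{L^p}.\tag{2}$$

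The second bound is the Marcinkiewicz–Zygmund inequality in Hilbert space.

### 1.2 Wasserstein distance

The distance $\mathcal W_p(X,X')$ is the infimum of $\|X-X'\|_{L^p}$ over all couplings. We use the gluing lemma and measurable selections of optimal couplings freely (Villani, 2009), together with four known results.

**(W1)** The Bures distance $\mathcal B(M,M')=\mathcal W_2(\mathcal N(0,M),\mathcal N(0,M'))$ satisfies

$$\mathcal B^2(M,M')=\operatorname{tr}M+\operatorname{tr}M'-2\operatorname{tr}\big(\sqrt M M'\sqrt M\big)^{1/2}.$$

On positive definite matrices it is the distance of a smooth Riemannian metric. In an orthonormal eigenbasis of $M$, with eigenvalues $\mu_i$, this metric is

$$\|H\|_M^2=\frac12\sum_{i,j}\frac{H_{ij}^2}{\mu_i+\mu_j}\tag{3}$$

(Takatsu, 2011; Bhatia, Jain, and Lim, 2019).

**(W2)** If $X_j\in\mathbb R^d$ are i.i.d. and centred with identity covariance, then $\mathcal W_2(N^{-1/2}\sum_{j\le N}X_j,\xi)\le14\,d^{1/4}\|X_1\|_{L^4}^2N^{-1/2}$ (Bonis, 2020, Theorem 1).

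**(W3)** Let $(\mu_t)_{t\in[0,1]}$ be a weakly continuous curve of laws with finite $p$-th moments. If $\frac d{dt}\int g\,d\mu_t=\int\langle\nabla g,v_t\rangle d\mu_t$ for all $g\in C_c^\infty$, then $\mathcal W_p(\mu_0,\mu_1)\le\int_0^1\|v_t\|_{L^p(\mu_t)}dt$ (Ambrosio, Gigli, and Savaré, 2008, Theorem 8.3.1).

**(W4)** For a non-degenerate Gaussian law $\gamma$, the functional $\mu\mapsto\int(d\mu/d\gamma)^2d\gamma$ is convex along $\mathcal W_2$-geodesics (ibid., Theorem 9.4.12; Villani, 2009, Theorem 17.15).

### 1.3 Hermite expansions

Give $\mathbb R^{m\times r}$ the standard Gaussian measure. The Wick product ${:}x_{u_1}\cdots x_{u_d}{:}$ of coordinates is obtained by replacing each power of a coordinate by the monic Hermite polynomial of that degree. The notation extends linearly. Wick products of different degrees are orthogonal, and

$$\mathbb E\big[{:}x_{u_1}\cdots x_{u_d}{:}\ {:}x_{v_1}\cdots x_{v_d}{:}\big]=\sum_{\pi}\prod_{e=1}^d\mathbf 1_{\{u_e=v_{\pi(e)}\}},\tag{4}$$

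where $\pi$ runs over permutations. Hence a combination of Wick products of degree $d$ with coefficient tensor $T$ has $L^2$ norm at most $\sqrt{d!}\,\|T\|$. By hypercontractivity, its $L^p$ norm is at most $(p-1)^{d/2}$ times its $L^2$ norm (Janson, 1997, Chapters 3 and 5).

For $H\in\mathbb S_r$ and $x$ with rows $x_1,\dots,x_m$, set

$$h_j(H,x)=\frac1{2^jj!}\,{:}\Big(\sum_{i=1}^mx_i^{\mathsf T}Hx_i\Big)^j{:}\,.$$

Since $(2j)!\le4^j(j!)^2$, we have

$$\|h_j(H,\cdot)\|_{L^p}\le\big((p-1)\sqrt m\,\|H\|\big)^j,\qquad p\ge2.\tag{5}$$

If $\sqrt m\|H\|<1$, then $\sum_{j\ge0}h_j(H,\cdot)$ is the density of $\mathcal N(0,\mathrm{Id}+H)^{\otimes m}$ with respect to the standard Gaussian measure. Indeed, for every $y$, both functions have Gaussian integral $\exp(\frac12\sum_iy_i^{\mathsf T}Hy_i)$ against $\exp(\langle y,x\rangle-\|y\|^2/2)$.

### 1.4 The network and its Gaussian process

We use the model of Alesma (2026). Layer $\ell$ has $C^{(\ell)}$ channels and spatial grid $[\![\boldsymbol F^{(\ell)}]\!]$. An output position $\boldsymbol q\in[\![\boldsymbol F^{(\ell+1)}]\!]$ and a patch index $\boldsymbol p\in[\![\boldsymbol P^{(\ell)}]\!]$ determine a position $\tilde{\boldsymbol q}(\boldsymbol p)$ in layer $\ell$. Entries outside the grid are read as zero. (Nothing below changes if the zeros are inserted after the activation.) The largest number of pairs $(\boldsymbol q,\boldsymbol p)$ sent to one grid point is $C^{(\ell)}_{\rm patch}$.

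Fix $k$ inputs, indexed by $\alpha$. For $1\le\ell<L$,

$$Z^{(\ell+1)}[i,\boldsymbol q,\alpha]=b^{(\ell)}[i]+\sum_{j=1}^{C^{(\ell)}}\sum_{\boldsymbol p}W^{(\ell)}[i,j,\boldsymbol p]\,\phi\big(Z^{(\ell)}[j,\tilde{\boldsymbol q}(\boldsymbol p),\alpha]\big),$$

and $Z^{(1)}$ is obtained in the same way from the inputs, without $\phi$. The filters $W^{(\ell)}[i,j,:]\sim\mathcal N(0,\Sigma^{(\ell)}/C^{(\ell)})$ and biases $b^{(\ell)}[i]\sim\mathcal N(0,c_b^{(\ell)})$ are independent, with arbitrary $\Sigma^{(\ell)}\succeq0$ and $c_b^{(\ell)}\ge0$.

**Assumption.** The activation $\phi$ is continuous and $\phi(t)^2\le a_\phi+b_\phi t^2$ for some $a_\phi,b_\phi\ge0$. Every Lipschitz function qualifies.

Put $S_\ell=[\![\boldsymbol F^{(\ell)}]\!]\times[\![k]\!]$. For $z\in\mathbb R^{S_\ell}$ define the positive semidefinite matrix

$$\Phi_\ell(z)[(\boldsymbol q,\alpha),(\boldsymbol q',\alpha')]=c_b^{(\ell)}+\sum_{\boldsymbol p,\boldsymbol p'}\Sigma^{(\ell)}[\boldsymbol p,\boldsymbol p']\,\phi(z[\tilde{\boldsymbol q}(\boldsymbol p),\alpha])\,\phi(z[\tilde{\boldsymbol q}'(\boldsymbol p'),\alpha']).$$

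The channels of $Z^{(1)}$ are i.i.d. centred Gaussian with a deterministic covariance $\hat K^{(1)}=K^{(1)}$. Given the first $\ell$ layers, the channels of $Z^{(\ell+1)}$ are i.i.d. centred Gaussian with covariance

$$\hat K^{(\ell+1)}=\frac1{C^{(\ell)}}\sum_{j=1}^{C^{(\ell)}}\Phi_\ell\big(Z^{(\ell)}[j,:]\big)$$

(Alesma, 2026, Lemma 2.1). The limiting kernels are $K^{(\ell+1)}=\mathbb E\,\Phi_\ell(G^{(\ell)})$, where $G^{(\ell)}\sim\mathcal N(0,K^{(\ell)})$. The Gaussian limit $\mathcal G^{(\ell)}$ consists of $C^{(\ell)}$ independent copies of $G^{(\ell)}$.

### 1.5 Normalised kernels

The next lemma makes non-degeneracy assumptions unnecessary. It iterates an observation from Basteri and Trevisan (2024, Lemma 3.4) and Alesma (2026, Lemma 2.2).

**Lemma 1.1.** Almost surely, $\operatorname{ran}\hat K^{(\ell)}\subseteq\operatorname{ran}K^{(\ell)}$ for every $\ell$.

*Proof.* Let $v\in\ker K^{(\ell+1)}$. The function $z\mapsto v^{\mathsf T}\Phi_\ell(z)v$ is continuous and nonnegative, and has mean zero at $G^{(\ell)}$. It therefore vanishes on $\operatorname{ran}K^{(\ell)}$, and so does $\Phi_\ell(z)v$. If the claim holds for $\ell$, all channels of $Z^{(\ell)}$ lie in this range, so $\hat K^{(\ell+1)}v=0$. □

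Let $r_\ell$ be the rank of $K^{(\ell)}$. Write $K^{(\ell)}=R_\ell R_\ell^{\mathsf T}$, where the $r_\ell$ columns of $R_\ell$ are orthogonal eigenvectors, and let $R_\ell^+$ be the pseudoinverse. Define

$$\Delta_\ell=R_\ell^+\hat K^{(\ell)}(R_\ell^+)^{\mathsf T}-\mathrm{Id},\qquad f_\ell(x)=R_{\ell+1}^+\Phi_\ell(R_\ell x)(R_{\ell+1}^+)^{\mathsf T}-\mathrm{Id}.$$

The map $f_\ell:\mathbb R^{r_\ell}\to\mathbb S_{r_{\ell+1}}$ is continuous, $f_\ell\succeq-\mathrm{Id}$, and $\mathbb Ef_\ell(\xi)=0$. By Lemma 1.1, $\hat K^{(\ell)}=R_\ell(\mathrm{Id}+\Delta_\ell)R_\ell^{\mathsf T}$. Thus, in law and with independent $\xi_{\ell,j}$,

$$\Delta_1=0,\qquad\Delta_{\ell+1}=\frac1{C^{(\ell)}}\sum_{j=1}^{C^{(\ell)}}f_\ell\big(\sqrt{\mathrm{Id}+\Delta_\ell}\;\xi_{\ell,j}\big).\tag{6}$$

Set

$$\kappa_\ell=1+\frac{\|\Sigma^{(\ell)}\|_{\rm op}\big(a_\phi|S_{\ell+1}||\boldsymbol P^{(\ell)}|+b_\phi C^{(\ell)}_{\rm patch}\operatorname{tr}K^{(\ell)}\big)}{\lambda_+(K^{(\ell+1)})},$$

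with $\kappa_\ell=1$ if $K^{(\ell+1)}=0$. Then

$$\big\|f_\ell(\sqrt{\mathrm{Id}+H}\,\xi)\big\|_{L^p}\le c_p\kappa_\ell(1+\|H\|)\qquad\text{for all }H\succeq-\mathrm{Id},\ p\ge2.\tag{7}$$

To see this, note that $\|f_\ell(x)\|\le\|\Phi_\ell(R_\ell x)-K^{(\ell+1)}\|/\lambda_+(K^{(\ell+1)})$, and that the bias cancels in the difference. The norm of the bias-free part of $\Phi_\ell(z)$ is at most its trace, hence at most $\|\Sigma^{(\ell)}\|_{\rm op}(a_\phi|S_{\ell+1}||\boldsymbol P^{(\ell)}|+b_\phi C^{(\ell)}_{\rm patch}\|z\|^2)$. Now apply (2) to $z=R_\ell\sqrt{\mathrm{Id}+H}\,\xi$, for which $\mathbb E\|z\|^2\le(1+\|H\|)\operatorname{tr}K^{(\ell)}$.

### 1.6 Leading fluctuations of the kernel

Using the polynomials $h_j$ with a single row, define

$$\Psi_\ell(H)=\mathbb Ef_\ell(\sqrt{\mathrm{Id}+H}\,\xi),\qquad J_\ell H=\mathbb E[f_\ell(\xi)h_1(H,\xi)],\qquad Q_\ell(H)=\mathbb E[f_\ell(\xi)h_2(H,\xi)].$$

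By Section 1.3, $J_\ell$ and $Q_\ell$ are the linear and quadratic Taylor terms of $\Psi_\ell$ at $0$. Let $N_\ell$ be independent centred Gaussian matrices with the same covariance as $f_\ell(\xi)$. Starting from $Y_1=\beta_1=0$, put

$$Y_{\ell+1}=J_\ell Y_\ell+\frac{N_\ell}{\sqrt{C^{(\ell)}}},\qquad\beta_{\ell+1}=J_\ell\beta_\ell+\mathbb E\,Q_\ell(Y_\ell).\tag{8}$$

Both $\beta_\ell$ and the covariance of $Y_\ell$ are linear in the reciprocal widths. Their coefficients are Gaussian integrals determined by the limiting kernels. For fully connected networks, such recursions appear in Yaida (2020) and Hanin (2024).

## 2 Proof of the main theorem

From now on $L\ge2$ and

$$m=C^{(L)},\qquad n=\min_{1\le\ell<L}C^{(\ell)},\qquad\tau=m/n,\qquad\rho=\min\{\tau,\sqrt\tau\}.$$

The proof rests on three lemmas, which are proved in Sections 2.1–2.3.

**Lemma 2.1.** Let $f_1,\dots,f_{L-1}$ be any continuous maps with $f_\ell\succeq-\mathrm{Id}$ and $\mathbb Ef_\ell(\xi)=0$ that satisfy (7) with some $\kappa_\ell\ge1$. Define $\Delta_\ell,Y_\ell,\beta_\ell$ by (6) and (8). For $p\ge2$, a sufficiently large $c_p$ and all $\ell\le L$,

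$$\|\Delta_\ell\|_{L^p}\le\varepsilon_\ell,\qquad\|\mathbb E\Delta_\ell\|\le\varepsilon_\ell^2,\qquad\text{where }\ \varepsilon_\ell=\sum_{i=1}^{\ell-1}\frac{\prod_{j=i}^{\ell-1}(c_p\kappa_j)}{\sqrt{C^{(i)}}}.\tag{9}$$

Moreover, $\mathcal W_2(\Delta_\ell,Y_\ell)=O(1/n)$ and

$$\|\mathbb E\Delta_\ell-\beta_\ell\|+\|\mathbb E[\Delta_\ell\otimes\Delta_\ell]-\mathbb E[Y_\ell\otimes Y_\ell]\|=O(n^{-3/2}).\tag{10}$$

**Lemma 2.2.** Let $\gamma=\mathcal N(0,M)$ with $M\succ0$, let $\lambda=\|M\|_{\rm op}$, and let $\mathcal Lg=\operatorname{div}\nabla g-\langle M^{-1}z,\nabla g\rangle$. Let $\mu=(1+u)\gamma$ be a probability measure with $u\in L^2(\gamma)$. Write $\|\cdot\|_p$ for the norm of $L^p(\gamma)$ and $\|u\|_{-1}^2=\int u\,(-\mathcal L)^{-1}u\,d\gamma$. Then, in any dimension and for $p\ge2$,

$$\mathcal W_p(\mu,\gamma)\le2p\sqrt\lambda\,\|u\|_p,\qquad\big|\mathcal W_2^2(\mu,\gamma)-\|u\|_{-1}^2\big|\le32\lambda\|u\|_4^3.$$

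**Lemma 2.3.**

1. Let $X,X'$ be square-integrable random $m\times r$ matrices whose laws are invariant under left multiplication by orthogonal matrices. Then $\mathcal W_2^2(X,X')$ is the infimum of $\mathbb E\,\mathcal B^2(X^{\mathsf T}X,X'^{\mathsf T}X')$ over all couplings of the two Gram matrices.
2. For $M\succ0$ there is $C_M<\infty$ such that, whenever $M+H\succeq0$ and $M+H'\succeq0$,
$$\big|\mathcal B(M+H,M+H')-\|H-H'\|_M\big|\le C_M\big(\|H\|^2+\|H'\|^2\big).$$

**Remark 2.1.** Lemma 2.1 follows the strategy of Trevisan (2023), who propagates the fluctuations of the empirical kernel through the layers. Lemma 2.2 combines the linear interpolation used by Ledoux (2017), Peyre (2018) and Ambrosio, Stra, and Trevisan (2019) with the displacement convexity argument of Loeper (2006). We need its dimension-free remainder because $m$ may grow. Lemma 2.3 rests on the description of $\mathcal B$ as a quotient distance (Bhatia, Jain, and Lim, 2019).

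If $K^{(L)}=0$, then $Z^{(L)}=\mathcal G^{(L)}=0$ by Lemma 1.1. We therefore assume $r=r_L\ge1$. Let $\lambda_1\ge\dots\ge\lambda_r>0$ be the eigenvalues of $K^{(L)}$ belonging to the columns of $R_L$, and set

$$w_{ab}=\big(\lambda_a^{-1}+\lambda_b^{-1}\big)^{-1},\qquad w_{abcd}=\big(\lambda_a^{-1}+\lambda_b^{-1}+\lambda_c^{-1}+\lambda_d^{-1}\big)^{-1}.$$

Let $A$ be the operator on $\mathbb S_r$ given by $(AH)_{ab}=w_{ab}H_{ab}$. Write $\beta=\beta_L$ and $\Gamma_{abcd}=\mathbb E[(Y_L)_{ab}(Y_L)_{cd}]$. We also regard $\Gamma$ as the covariance operator of $Y_L$ on $\mathbb S_r$. Both $\beta$ and $\Gamma$ are $O(1/n)$.

**Theorem 2.1.** For the network of Section 1.4, define

$$\mathcal D=\mathcal B^2\Big(A,\ A+\frac m2\sqrt A\,\Gamma\sqrt A\Big)+\frac m2\sum_{a,b}w_{ab}\beta_{ab}^2+\frac m4\sum_{a,b,c,d}w_{abcd}\Gamma_{abcd}\Gamma_{acbd}.\tag{11}$$

There is a constant $C_*$, independent of $C^{(1)},\dots,C^{(L)}$, such that for all widths

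$$\Big|\mathcal W_2^2\big(Z^{(L)},\mathcal G^{(L)}\big)-\mathcal D\Big|\le C_*\rho^2\Big(\frac1{\sqrt n}+\min\Big\{\frac mn,\frac n{m^{3/2}}\Big\}\Big)\le\frac{2C_*\rho^2}{n^{1/5}}.\tag{12}$$

Furthermore, for every $p\ge2$ and all widths,

$$\mathcal W_p\big(Z^{(L)},\mathcal G^{(L)}\big)\le c_p\sqrt{\lambda_1}\,\min\{\theta,\theta^2\},\qquad\theta=\sqrt m\sum_{i=1}^{L-1}\frac{\prod_{j=i}^{L-1}(c_p\kappa_j)}{\sqrt{C^{(i)}}}.\tag{13}$$

In particular $\mathcal W_p(Z^{(L)},\mathcal G^{(L)})=O(\rho)$.

**Remark 2.2.** Truncating the network gives the theorem for every layer $\ell\ge2$. The first term of (11) compares the fluctuations of the Gram matrices of $Z^{(L)}$ and $\mathcal G^{(L)}$. The other two terms are $O(m/n^2)$, so they are comparable to $\rho^2$ only for bounded $m$.

To see when the error in (12) is negligible, let $\sigma_i^2=\mathbb E\|J_{L-1}\cdots J_{i+1}f_i(\xi)\|^2$. These numbers do not depend on the widths, and $\operatorname{tr}\Gamma=\sum_{i<L}\sigma_i^2/C^{(i)}$.

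**Corollary 2.1 (Asymptotic equivalence).** Consider any sequence of widths with $n\to\infty$ and $\liminf n\operatorname{tr}\Gamma>0$, with no restriction on $m$. Then

$$\mathcal W_2^2\big(Z^{(L)},\mathcal G^{(L)}\big)\big/\mathcal D\to1,$$

and $\mathcal W_p(Z^{(L)},\mathcal G^{(L)})$ has exact order $\rho$ for every $p\ge2$. The condition on $\Gamma$ holds in each of the following cases.

1. $C^{(L-1)}/n$ stays bounded and $f_{L-1}\not\equiv0$. If instead $f_{L-1}\equiv0$, then $Z^{(L)}$ and $\mathcal G^{(L)}$ have the same law at all widths.
2. The biases vanish and $\phi(st)=s\phi(t)$ for $s\ge0$, as for ReLU and leaky ReLU. Here the hidden widths may grow at unrelated speeds.

In these cases (1) has the correct order precisely when $m/n$ stays bounded away from zero, and the distance tends to zero precisely when $m/n\to0$.

**Corollary 2.2 (ReLU networks).** Let $\phi(t)=\max\{t,0\}$, let the biases vanish and let every $\Sigma^{(\ell)}$ be diagonal. Suppose that $k=|\boldsymbol F^{(L)}|=1$ and $K=K^{(L)}>0$. Then, as $n\to\infty$ and uniformly in $m$,

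$$\mathcal W_2^2\big(Z^{(L)},\mathcal G^{(L)}\big)\sim\frac K2\Big(\sqrt{1+\tfrac{mv}2}-1\Big)^2+\frac{Kmv^2}{16},\qquad v=\sum_{i=1}^{L-1}\frac{\sigma_i^2}{C^{(i)}}.$$

Here $0<\sigma_i^2\le5$, and $\sigma_i^2=5$ for fully connected networks.

**Remark 2.3.** In this family $v\le5(L-1)/n$, whatever the patch sizes and overlaps. By comparison, the constant in (1) contains the factor $2^{(L-2)/2}$ already for a fully connected ReLU network with $\Sigma^{(\ell)}=2$.

*Proof of the main theorem.* Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ and $\Delta=\Delta_L$. With $\xi\in\mathbb R^{m\times r}$ independent of $\Delta$, put

$$Z_H=\xi\sqrt{\mathrm{Id}+H}\sqrt\Lambda.$$

By Lemma 1.1, a common isometry identifies the laws of $Z^{(L)}$ and $\mathcal G^{(L)}$ with those of $Z_\Delta$ and $Z_0$. Write $\mathcal W=\mathcal W_2(Z_\Delta,Z_0)$, and let $\mathcal B_*^2$ be the first term of (11).

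**The non-asymptotic bound.** Since $|\sqrt{1+t}-1|\le|t|$ for $t\ge-1$, (2) gives

$$\|Z_H-Z_0\|_{L^p}\le c_p\sqrt{\lambda_1m}\,\|H\|.\tag{14}$$

By (9) with exponent $2p$, we have $\sqrt m\|\Delta\|_{L^{2p}}\le\theta$ and $\sqrt m\|\mathbb E\Delta\|\le\theta^2$. Conditioning on $\Delta$ in (14) yields $\mathcal W_p(Z_\Delta,Z_0)\le c_p\sqrt{\lambda_1}\,\theta$.

Now let $\Delta'=\Delta\mathbf 1_{\{2p\sqrt m\|\Delta\|\le1\}}$. By this definition and (14), for every $j\ge1$,

$$\|\Delta-\Delta'\|\le(2p\sqrt m)^j\|\Delta\|^{j+1},\qquad\mathcal W_p(Z_\Delta,Z_{\Delta'})\le c_p\sqrt{\lambda_1m}\,\|\Delta-\Delta'\|_{L^p}.\tag{15}$$

Taking $j=1$ gives $\sqrt m\|\Delta-\Delta'\|_{L^p}\le2p\theta^2$.

By Section 1.3, $Z_{\Delta'}$ has density $1+u$ with respect to the law $\gamma$ of $Z_0$, where

$$u=\sum_{j\ge1}u_j,\qquad u_j(z)=\mathbb E\,h_j(\Delta',x),\qquad x=z\Lambda^{-1/2}.$$

The polynomial $h_1$ is linear in $H$, and $p\sqrt m\|\Delta'\|\le1/2$. Hence (5) gives

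$$\|u_1\|_p\le p\sqrt m\,\|\mathbb E\Delta'\|,\qquad\Big\|\sum_{j\ge j_0}u_j\Big\|_p\le2\,\mathbb E\big(p\sqrt m\|\Delta\|\big)^{j_0}.\tag{16}$$

With $j_0=2$ we obtain $\|u\|_p\le c_p\theta^2$. Lemma 2.2 and (15) now give $\mathcal W_p(Z_\Delta,Z_0)\le c_p\sqrt{\lambda_1}\,\theta^2$. This proves (13).

**The Bures term.** The normalised symmetric matrix units form an orthonormal eigenbasis of $A$, with eigenvalues $w_{ab}$. Also $w_{ab}w_{cd}/(w_{ab}+w_{cd})=w_{abcd}$. Thus (3) and Lemma 2.3(2), applied with $M=A$, give

$$\mathcal B_*^2=\frac{m^2}8\sum_{a,b,c,d}w_{abcd}\Gamma_{abcd}^2+O(\tau^3)\qquad\text{for }\tau\le1.\tag{17}$$

Coupling the two Gaussian laws by adding an independent Gaussian shows that $\mathcal B_*^2\le\frac m2\operatorname{tr}(A\Gamma)=O(\tau)$ for all $\tau$. Hence $\mathcal B_*=O(\rho)$.

**Few output channels.** Assume $m\le n$, and use the truncation above with $p=4$. By (9), each $L^q$ norm of $\Delta$ is $O(n^{-1/2})$. Taking $j=3$ in (15) gives

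$$\sqrt m\,\|\Delta-\Delta'\|_{L^4}=O(\tau^2),\qquad\mathcal W_2(Z_\Delta,Z_{\Delta'})=O(\tau^2).$$

We already know that $\mathcal W=O(\tau)$ and $\|u\|_4=O(\tau)$. So Lemma 2.2 yields $\mathcal W^2=\|u\|_{-1}^2+O(\tau^3)$.

The Wick product ${:}x_{i_1a_1}\cdots x_{i_da_d}{:}$ is an eigenfunction of $-\mathcal L$ with eigenvalue $\sum_e\lambda_{a_e}^{-1}$. Therefore the $u_j$ are orthogonal for $\|\cdot\|_{-1}$, and $\|\cdot\|_{-1}^2\le\lambda_1\|\cdot\|_2^2$ on centred functions. By (16) with $j_0=3$,

$$\mathcal W^2=\|u_1\|_{-1}^2+\|u_2\|_{-1}^2+O(\tau^3).$$

We compare $u_1$ and $u_2$ with

$$\bar u_1=\frac12\sum_{i}\sum_{a,b}\beta_{ab}\,{:}x_{ia}x_{ib}{:}\,,\qquad\bar u_2=\frac18\sum_{i,j}\sum_{a,b,c,d}\Gamma_{abcd}\,{:}x_{ia}x_{ib}x_{jc}x_{jd}{:}\,,$$

whose $L^2$ norms are $O(\tau)$. By (4),

$$\|u_1-\bar u_1\|_2\le\sqrt m\,\|\mathbb E\Delta'-\beta\|,\qquad\|u_2-\bar u_2\|_2\le m\,\|\mathbb E[\Delta'\otimes\Delta']-\Gamma\|.$$

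Note that $\Delta\otimes\Delta-\Delta'\otimes\Delta'=(\Delta-\Delta')\otimes(\Delta-\Delta')$. By (10) and the truncation estimate, both right-hand sides are $O(\tau^2+\tau n^{-1/2})$.

Next, (4) gives

$$\|\bar u_1\|_{-1}^2=\frac m2\sum w_{ab}\beta_{ab}^2,\qquad\|\bar u_2\|_{-1}^2=\frac{m^2}8\sum w_{abcd}\Gamma_{abcd}^2+\frac m4\sum w_{abcd}\Gamma_{abcd}\Gamma_{acbd}.\tag{18}$$

In the second identity, eight of the 24 permutations preserve the partition $\{1,2\},\{3,4\}$ and leave $i,j$ free. The other sixteen force $i=j$, and they contribute equally because $\Gamma_{abcd}=\Gamma_{bacd}=\Gamma_{cdab}$.

By (17) and (18), $\mathcal D=\|\bar u_1\|_{-1}^2+\|\bar u_2\|_{-1}^2+O(\tau^3)$. We conclude that

$$\mathcal W^2=\mathcal D+O\big(\rho^2(\tau+n^{-1/2})\big)\qquad\text{for }m\le n.\tag{19}$$

**Many output channels.** Let $m$ be arbitrary and $\nu=\min\{m,n\}$. Extend the chain (6) by one step with $f_L(x)=x\otimes x-\mathrm{Id}$, which satisfies (7) with $\kappa_L=r$. Then $J_L$ is the identity and $N_L$ has covariance $2\,\mathrm{Id}$ on $\mathbb S_r$. In law,

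$$\tfrac1mZ_\Delta^{\mathsf T}Z_\Delta=\sqrt\Lambda(\mathrm{Id}+\Delta_{L+1})\sqrt\Lambda,\qquad\tfrac1mZ_0^{\mathsf T}Z_0=\sqrt\Lambda(\mathrm{Id}+\Delta^\circ)\sqrt\Lambda,$$

where $\Delta^\circ$ is the result of the same step started from $0$. Lemma 2.1 applies to both chains. Thus $\Delta_{L+1}$ and $\Delta^\circ$ have $L^4$ norms $O(\nu^{-1/2})$, and

$$\mathcal W_2\big(\Delta_{L+1},\,Y_L+N_L/\sqrt m\big)+\mathcal W_2\big(\Delta^\circ,\,N_L/\sqrt m\big)=O(1/\nu).\tag{20}$$

The laws of $Z_\Delta$ and $Z_0$ are orthogonally invariant, so Lemma 2.3(1) applies. We combine it with Lemma 2.3(2) for $M=\Lambda$, whose error has $L^2$ norm $O(1/\nu)$ under every coupling. Since $\mathcal B(mM,mM')=\sqrt m\,\mathcal B(M,M')$ and $\|\sqrt\Lambda H\sqrt\Lambda\|_\Lambda^2=\frac12\|\sqrt AH\|^2$, we get

$$\mathcal W=\sqrt{m/2}\;\mathcal W_2\big(\sqrt A\,\Delta_{L+1},\sqrt A\,\Delta^\circ\big)+O(\sqrt m/\nu).$$

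The map $\sqrt{m/2}\,\sqrt A$ sends the two Gaussian matrices in (20) to centred Gaussians with covariances $A+\frac m2\sqrt A\,\Gamma\sqrt A$ and $A$. Hence $\mathcal W=\mathcal B_*+O(\sqrt m/\nu)$. As $\mathcal W+\mathcal B_*=O(\rho)$ and $\mathcal D-\mathcal B_*^2=O(m/n^2)$,

$$\mathcal W^2=\mathcal D+O\big(\rho\sqrt m/\nu+m/n^2\big).\tag{21}$$

**Combining the estimates.** The error in (21) is $O(\rho^2n^{-1/2})$ for $m\ge n$, and $O(\rho^2nm^{-3/2})$ for $m\le n$. Together with (19), this gives the first inequality in (12). The second follows from $\min\{m/n,\,nm^{-3/2}\}\le(m/n)^{3/5}(nm^{-3/2})^{2/5}=n^{-1/5}$. □

*Proof of Corollary 2.1.* By Theorem 2.1 and $\mathcal W_p\ge\mathcal W_2$, it suffices to show that $\liminf\mathcal D/\rho^2>0$. Let $\Gamma^{\rm s}$ be the symmetrisation of $\Gamma$ in all four indices. Then (18) can be rewritten as

$$\|\bar u_2\|_{-1}^2=\frac{m(m-1)}8\sum w_{abcd}\Gamma_{abcd}^2+\frac{3m}8\sum w_{abcd}(\Gamma^{\rm s}_{abcd})^2\ge\frac{\lambda_rm^2}{32}\|\Gamma^{\rm s}\|^2.$$

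For $\xi\in\mathbb R^r$ independent of $Y_L$, we have $\langle\Gamma^{\rm s},\mathbb E\xi^{\otimes4}\rangle=\mathbb E(\xi^{\mathsf T}Y_L\xi)^2\ge2\operatorname{tr}\Gamma$. So $n\|\Gamma^{\rm s}\|$ is eventually bounded away from zero. Since $\mathcal D\ge\|\bar u_2\|_{-1}^2-O(\tau^3)$, the claim holds when $\tau\le\tau_0$, for a small fixed $\tau_0>0$.

For $\tau\ge\tau_0$, the triangle inequality gives

$$\mathcal B_*\ge\sqrt{\operatorname{tr}A+\tfrac m2\operatorname{tr}(A\Gamma)}-\sqrt{\operatorname{tr}A}.$$

This is at least a fixed positive multiple of $\sqrt\tau\ge\rho$, while $\mathcal D-\mathcal B_*^2=O(\tau/n)$. The claim follows.

In Case 1, continuity gives $\sigma_{L-1}>0$, whereas $f_{L-1}\equiv0$ would give $\Delta_L=0$. In Case 2, homogeneity gives $f_i(0)=-\mathrm{Id}$ and $\Psi_\ell(s\,\mathrm{Id})=s\,\mathrm{Id}$, so $J_\ell\mathrm{Id}=\mathrm{Id}$. The continuous map $J_{L-1}\cdots J_{i+1}f_i$ is then nonzero at $0$, and every $\sigma_i$ is positive. □

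*Proof of Corollary 2.2.* Case 2 of Corollary 2.1 applies, with $r=1$, $A=K/2$ and $\Gamma=v$. Each diagonal entry of $\Phi_\ell(z)$ is a nonnegative combination of the numbers $\phi(z[s])^2$, and $\mathbb E\phi(g)^2=\frac12\mathbb Eg^2$ for centred Gaussian $g$. By induction, $\mathbb E\hat K^{(\ell)}$ and $K^{(\ell)}$ have the same diagonal, so $\mathbb E\Delta_L=0$. Multiplying all widths by a large integer in (10) shows that $\beta=0$. Thus (11) is the stated expression.

The same two facts show that $1+\Psi_{L-1}\circ\dots\circ\Psi_{i+1}(H)$ is a nonnegative combination of the diagonal entries of $R_{i+1}(\mathrm{Id}+H)R_{i+1}^{\mathsf T}$. The composition is therefore affine and vanishes at $0$, so it equals $J_{L-1}\cdots J_{i+1}$. Hence $1+J_{L-1}\cdots J_{i+1}f_i(\xi)$ is a nonnegative combination of the variables $\phi((R_i\xi)[s])^2$, and it has mean one. Each of these variables has standard deviation $\sqrt5$ times its mean. Minkowski's inequality gives $\sigma_i\le\sqrt5$, with equality when there is a single position. □

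### 2.1 Proof of Lemma 2.1

**Part 1: moments.** For $\|H\|\le1/2$, Section 1.3 gives $\Psi_\ell(H)=\sum_{j\ge1}\mathbb E[f_\ell(\xi)h_j(H,\xi)]$. By (5), (7) and the Cauchy–Schwarz inequality, the $j$-th term has norm at most $c\kappa_\ell\|H\|^j$, for every $H$. Using (7) directly when $\|H\|>1/2$, we obtain for all $H\succeq-\mathrm{Id}$

$$\begin{gathered}\|\Psi_\ell(H)\|+\|J_\ell H\|\le c\kappa_\ell\|H\|,\qquad\|\Psi_\ell(H)-J_\ell H\|\le c\kappa_\ell\|H\|^2,\\ \|\Psi_\ell(H)-J_\ell H-Q_\ell(H)\|\le c\kappa_\ell\|H\|^3.\end{gathered}\tag{22}$$

Write $\Delta_{\ell+1}=\Psi_\ell(\Delta_\ell)+T/\sqrt{C^{(\ell)}}$. Given $\Delta_\ell=H$, the variable $T$ is a normalised sum of i.i.d. centred terms. By (2) and (7), its conditional $L^p$ norm is at most $c_p\kappa_\ell(1+\|H\|)$. Therefore

$$\|\Delta_{\ell+1}\|_{L^p}\le c_p\kappa_\ell\Big(\|\Delta_\ell\|_{L^p}+\frac1{\sqrt{C^{(\ell)}}}\Big),\qquad\|\mathbb E\Delta_{\ell+1}\|\le c\kappa_\ell\big(\|\mathbb E\Delta_\ell\|+\|\Delta_\ell\|_{L^2}^2\big).$$

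Since $\varepsilon_{\ell+1}=c_p\kappa_\ell(\varepsilon_\ell+1/\sqrt{C^{(\ell)}})$ and $\kappa_\ell\ge1$, induction gives (9) once $c_p^2\ge2c$.

**Part 2: Gaussian approximation.** Let $\mathcal V$ be the linear span of the values of $f_\ell$, and let $V(H)$ be the covariance operator of $f_\ell(\sqrt{\mathrm{Id}+H}\,\xi)$ on $\mathcal V$. If $M\in\mathcal V$ and $\langle M,f_\ell(\xi)\rangle=0$ almost surely, then continuity gives $M\perp\mathcal V$, so $M=0$. Thus $V(0)$ is invertible on $\mathcal V$.

Applying the expansion of Part 1 to $f_\ell\otimes f_\ell$ gives $\|V(H)-V(0)\|=O(\|H\|)$ for $\|H\|\le1/2$. Choose $\delta\in(0,1/2]$ such that $V(H)\succeq V(0)/2$ whenever $\|H\|\le\delta$. We claim that, for all $H\succeq-\mathrm{Id}$,

$$\mathcal W_2\big(\mathbb P_{T|\Delta_\ell=H},\mathbb P_{N_\ell}\big)=O\big(n^{-1/2}+\|H\|\big).\tag{23}$$

For $\|H\|\le\delta$, the summands multiplied by $V(H)^{-1/2}$ have uniformly bounded fourth moments. By (W2), the conditional law of $T$ is within $O(n^{-1/2})$ of $\mathcal N(0,V(H))$. Lemma 2.3(2) gives $\mathcal B(V(H),V(0))=O(\|H\|)$, which proves (23) in this case. For $\|H\|>\delta$, both laws have $L^2$ norm $O(1+\|H\|)=O(\|H\|)$, so (23) holds again.

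Couple $T$ and $N_\ell$ optimally given $\Delta_\ell$. The conditional law of $N_\ell$ does not depend on $\Delta_\ell$, so these two variables are independent. By (9), (22) and (23),

$$\Big\|\Delta_{\ell+1}-J_\ell\Delta_\ell-\frac{N_\ell}{\sqrt{C^{(\ell)}}}\Big\|_{L^2}\le c\kappa_\ell\|\Delta_\ell\|_{L^4}^2+\frac{\|T-N_\ell\|_{L^2}}{\sqrt n}=O(1/n).$$

Hence $\mathcal W_2(\Delta_{\ell+1},Y_{\ell+1})\le\|J_\ell\|_{\rm op}\mathcal W_2(\Delta_\ell,Y_\ell)+O(1/n)$. Induction gives $\mathcal W_2(\Delta_\ell,Y_\ell)=O(1/n)$.

**Part 3: the first two moments.** Both $\Delta_\ell$ and $Y_\ell$ have $L^2$ norm $O(n^{-1/2})$. By Part 2 and the Cauchy–Schwarz inequality, their second moments differ by $O(n^{-3/2})$. Since $Q_\ell$ is quadratic, (22) and (9) then give

$$\mathbb E\Delta_{\ell+1}=J_\ell\,\mathbb E\Delta_\ell+\mathbb E\,Q_\ell(Y_\ell)+O(n^{-3/2}).$$

Comparing with (8) proves (10) by induction. □

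### 2.2 Proof of Lemma 2.2

We may assume that the norms on the right-hand sides are finite and that $u\ne0$.

**Part 1: a gradient bound.** The semigroup generated by $\mathcal L$ is $P_tu(z)=\mathbb E\,u(z_t)$, where

$$z_t=e^{-tM^{-1}}z+\big(M(\mathrm{Id}-e^{-2tM^{-1}})\big)^{1/2}\xi.$$

Differentiating the Gaussian kernel gives $\nabla P_tu(z)=\big(M(e^{2tM^{-1}}-\mathrm{Id})\big)^{-1/2}\mathbb E[\xi\,u(z_t)]$. The function $s\mapsto s(e^{2t/s}-1)$ is decreasing, and $\|\mathbb E[\xi u(z_t)]\|^2\le P_t(u^2)(z)$ by Bessel's inequality. Hence, for $p\ge2$,

$$\|\nabla P_tu\|_p\le\big(\lambda(e^{2t/\lambda}-1)\big)^{-1/2}\|u\|_p.$$

The factor on the right has integral $\frac\pi2\sqrt\lambda$ over $t>0$. So $\psi=(-\mathcal L)^{-1}u=\int_0^\infty P_tu\,dt$ satisfies

$$\|\nabla\psi\|_p\le2\sqrt\lambda\,\|u\|_p,\qquad a:=\|\nabla\psi\|_2=\|u\|_{-1}.\tag{24}$$

**Part 2: upper bounds.** The curve $\mu_t=(1+tu)\gamma$ satisfies (W3) with $v_t=\nabla\psi/(1+tu)$. Since $1+tu\ge1-t$,

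$$\mathcal W_p(\mu,\gamma)\le\|\nabla\psi\|_p\int_0^1(1-t)^{1/p-1}dt\le2p\sqrt\lambda\,\|u\|_p.$$

For $p=2$ we can also use $(1+tu)^{-1/2}\le1+|u|(1-t)^{-1/2}$. With $\epsilon=\|u\|_4$, this gives

$$\mathcal W_2(\mu,\gamma)\le a+2\|u\nabla\psi\|_2\le a+4\sqrt\lambda\,\epsilon^2.$$

As $a\le2\sqrt\lambda\,\epsilon$, we get $\mathcal W_2^2\le a^2+32\lambda\epsilon^3$ for $\epsilon\le1$. For $\epsilon>1$ the same inequality follows from $\mathcal W_2^2\le16\lambda\epsilon^2$.

**Part 3: the lower bound.** Let $(X_0,X_1)$ be an optimal coupling of $\gamma$ and $\mu$, and let $X_t=(1-t)X_0+tX_1$. By (W4), the law of $X_t$ is $(1+\tilde u_t)\gamma$ with $\|\tilde u_t\|_2\le\|u\|_2$. For $g\in C_c^\infty$, two applications of the Cauchy–Schwarz inequality give

$$\int gu\,d\gamma=\int_0^1\mathbb E\langle\nabla g(X_t),X_1-X_0\rangle\,dt\le\mathcal W_2(\mu,\gamma)\big(\|\nabla g\|_2^2+\|u\|_2\|\nabla g\|_4^2\big)^{1/2}.$$

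By (24) and the Poincaré inequality, $\psi$ belongs to the Sobolev space $W^{1,4}(\gamma)$, in which $C_c^\infty$ is dense. We may therefore take $g=\psi$, which gives $a^2\le\mathcal W_2(\mu,\gamma)(a^2+4\lambda\epsilon^3)^{1/2}$. Consequently

$$\mathcal W_2^2(\mu,\gamma)\ge\frac{a^4}{a^2+4\lambda\epsilon^3}\ge a^2-4\lambda\epsilon^3.\qquad\square$$

### 2.3 Proof of Lemma 2.3

**Part 1.** For $x,x'\in\mathbb R^{m\times r}$, the minimum of $\|x-Tx'\|^2$ over orthogonal $T$ is $\|x\|^2+\|x'\|^2$ minus twice the sum of the singular values of $x'x^{\mathsf T}$. The squares of the nonzero singular values are the nonzero eigenvalues of $(x^{\mathsf T}x)(x'^{\mathsf T}x')$. By (W1), the minimum is therefore $\mathcal B^2(x^{\mathsf T}x,x'^{\mathsf T}x')$. This shows that $\mathcal W_2^2(X,X')$ is at least the stated infimum.

Conversely, the gluing lemma lifts any coupling of the Gram matrices to a coupling $(X,X')$. Choose a minimiser $T=T(X,X')$ measurably, and let $U$ be an independent Haar orthogonal matrix. Each of $U$ and $UT$ is Haar distributed and independent of $(X,X')$. So $(UX,UTX')$ is again a coupling of the two laws, and its cost is $\mathbb E\,\mathcal B^2(X^{\mathsf T}X,X'^{\mathsf T}X')$.

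**Part 2.** Let $\delta=\max\{\|H\|_M,\|H'\|_M\}$, and let implied constants depend only on $M$. There is $\delta_0>0$ such that, for $\delta\le\delta_0$, the $\|\cdot\|_M$-ball of radius $3\delta$ around $M$ consists of positive definite matrices. On this ball the Riemannian norm of (W1) is $(1+O(\delta))\|\cdot\|_M$.

The segment from $M+H$ to $M+H'$ thus has length at most $\|H-H'\|_M+O(\delta^2)$. Any curve joining these points inside the ball has length at least $\|H-H'\|_M-O(\delta^2)$. A curve that leaves the ball has length at least $2\delta-O(\delta^2)$, and $2\delta\ge\|H-H'\|_M$. This proves the claim for $\delta\le\delta_0$.

For $\delta>\delta_0$, both $\mathcal B(M+H,M+H')$ and $\|H-H'\|_M$ are $O(1+\delta)=O(\delta^2)$. □

## Conclusion

We have replaced the upper bound (1) by an asymptotic formula that is uniform in the number of output channels, under weaker hypotheses. The architecture enters the formula only through the limiting kernel and the quantities $\beta$ and $\Gamma$, which are computed layer by layer from (8). Four limitations remain.

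1. The depth, the spatial grids and the inputs are fixed in (12), and $C_*$ is not explicit. The bound (13) tracks these parameters, but its gain over (1) is in the widths and not in the constants.
2. The exponent $1/5$ arises where our two estimates meet, at $m=n^{4/5}$, and we do not claim that it is optimal. For bounded $m$ and for $m\ge n$, the error is $O(\rho^2n^{-1/2})$.
3. For very unequal hidden widths, the narrowest layers may have $\sigma_i=0$. Theorem 2.1 still holds then, but it need not identify the leading term.
4. For $p>2$ we determine the order of $\mathcal W_p$ but not its leading constant.

## References

Agazzi, A., E. Mosig García, and D. Trevisan (2026). "Quantitative Gaussian-process limits of tensor programs". arXiv:2607.06290.

Alesma, K.-J. (2026). *Quantitative convergence of convolutional neural networks with correlated weights*. Master thesis, University of Tartu.

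Ambrosio, L., N. Gigli, and G. Savaré (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. 2nd ed. Birkhäuser.

Ambrosio, L., F. Stra, and D. Trevisan (2019). "A PDE approach to a 2-dimensional matching problem". In: *Probability Theory and Related Fields* 173.

Bassetti, F. and V. De Palma (2026). "Gaussian equivalence for CNN with non-Gaussian weights". arXiv:2610.25928.

Basteri, A. and D. Trevisan (2024). "Quantitative Gaussian approximation of randomly initialized deep neural networks". In: *Machine Learning* 113.

Bhatia, R., T. Jain, and Y. Lim (2019). "On the Bures–Wasserstein distance between positive definite matrices". In: *Expositiones Mathematicae* 37.

Bonis, T. (2020). "Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem". In: *Probability Theory and Related Fields* 178.

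Celli, L. (2026). "Optimal non-asymptotic Edgeworth expansions for multivariate neural network outputs". arXiv:2605.24072.

Celli, L. and G. Peccati (2025). "Entropic bounds for conditionally Gaussian vectors and applications to neural networks". arXiv:2504.08335.

Favaro, S., B. Hanin, D. Marinucci, I. Nourdin, and G. Peccati (2025). "Quantitative CLTs in deep neural networks". In: *Probability Theory and Related Fields* 191.

Garriga-Alonso, A. and M. van der Wilk (2021). "Correlated weights in infinite limits of deep convolutional neural networks". In: *Uncertainty in Artificial Intelligence*, PMLR 161.

Hanin, B. (2024). "Random fully connected neural networks as perturbatively solvable hierarchies". In: *Journal of Machine Learning Research* 25.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Ledoux, M. (2017). "On optimal matching of Gaussian samples". In: *Zapiski Nauchnykh Seminarov POMI* 457.

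Loeper, G. (2006). "Uniqueness of the solution to the Vlasov–Poisson system with bounded density". In: *Journal de Mathématiques Pures et Appliquées* 86.

Neal, R. M. (1996). *Bayesian Learning for Neural Networks*. Springer.

Nica, M. and J. Ortmann (2026). "Para-Gaussian approximations of random deep neural networks". arXiv:2610.37388.

Novak, R. et al. (2019). "Bayesian deep convolutional networks with many channels are Gaussian processes". In: *International Conference on Learning Representations*.

Peyre, R. (2018). "Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance". In: *ESAIM: Control, Optimisation and Calculus of Variations* 24.

Rio, E. (2011). "Asymptotic constants for minimal distance in the central limit theorem". In: *Electronic Communications in Probability* 16.

Takatsu, A. (2011). "Wasserstein geometry of Gaussian measures". In: *Osaka Journal of Mathematics* 48.

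Trevisan, D. (2023). "Wide deep neural networks with Gaussian weights are very close to Gaussian processes". arXiv:2312.11737.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

Yaida, S. (2020). "Non-Gaussian processes and neural networks at finite widths". In: *Mathematical and Scientific Machine Learning*, PMLR 107.
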